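\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,enumitem}
\usepackage[round]{natbib}
\allowdisplaybreaks
\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Corollary}{Corollary}
\newtheorem{Remark}{Remark}
\newcommand{\V}{\mathcal{V}}
\newcommand{\hV}{\widehat{\mathcal{V}}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\dd}{\,{\rm d}}
\newcommand{\ee}{{\rm e}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\E}{E}
\DeclareMathOperator{\cov}{cov}
\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\tr}{tr}

\title{\bf Partial least squares for sparsely observed curves:
consistency for every slope and adaptive minimax rates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
PLEASS is the partial least squares estimator of Zhou and Lockhart for curves
measured with error at a few random times. It is known to be consistent under a
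condition that allows only $O(\log n/\log\log n)$ components. We replace that
condition by an observable one: components are added while the sum of their
squared $L^2$-norms stays within a budget $t$. The resulting estimator is shown
to be close to gradient flow at time $t$ for every symmetric covariance
estimate, including the indefinite ones that sparse data produce. This gives
$L^2$ consistency for every identifiable slope and uniform consistency for every
slope in the reproducing kernel space of the covariance. With a series smoother,
a known sampling density and a data-driven budget, PLEASS attains the minimax
rates for estimation and prediction simultaneously, for any number $m\ge2$ of
measurements per curve. It adapts to the smoothness of the slope and to the decay
of the eigenvalues, with unknown eigenfunctions, no eigenvalue gaps and only
eight moments.
\end{abstract}

\section{Introduction}\label{sec:intro}

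In scalar-on-function regression, a real response $Y$ depends on a random curve
$X$ on $[0,1]$ through
\begin{equation}\label{eq:model}
 Y=\mu_Y+\ip{\beta}{X-\mu_X}+\sigma_\varepsilon\varepsilon .
\end{equation}
Here $\mu_X$ and $\mu_Y$ are the unknown means, $\ip{\cdot}{\cdot}$ is the inner
product of $L^2=L^2[0,1]$, and $\varepsilon$ is centred and uncorrelated with
$X$. Put $v_A(s,s')=\cov\{X(s),X(s')\}$ and $v_C(s)=\cov\{Y,X(s)\}$. We take
$v_A$ to be continuous. Its integral operator $\V$ has positive eigenvalues
$\lambda_1\ge\lambda_2\ge\cdots$ with orthonormal eigenfunctions $\phi_j$, and
\eqref{eq:model} gives $v_C=\V\beta$. Throughout, $\beta$ is identifiable, that
is, it lies in the closed span of the $\phi_j$.

We write $\|\cdot\|$ for the $L^2$-norm and the operator norm, and
$\|\cdot\|_\infty$ for the supremum norm (the essential supremum for elements of
$L^2$). The symbol $\preceq$ denotes the order of self-adjoint operators, and
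$(f\otimes g)h=\ip{g}{h}f$.

\subsection{Functional partial least squares}

Functional partial least squares (FPLS) looks for $\beta$ in an estimate of the
Krylov space spanned by $v_C,\V v_C,\ldots,\V^{p-1}v_C$. For fully observed
curves, \citet{DH} proved its consistency by perturbing a Hankel matrix. Sharper
analyses use the fact that partial least squares is a conjugate gradient method.
Since \citet{Nem} and \citet{Hanke}, the derivative at zero of the residual
polynomial has been known to act as the regularization parameter of such methods.
Statistical rates for variants of the algorithm are given by \citet{BK},
\citet{GSS} and \citet{BCT}. Closest to our argument, \citet{HRS} build on
\citet{HR} to bound the prediction risk of interpolated conjugate gradient
iterates by that of gradient flow, at a time determined by the same derivative.
These statistical results concern least squares problems. The operator is then
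nonnegative, and the right-hand side lies in its range.

\subsection{Sparsity and measurement errors}

Let $(X_i,Y_i)$, $1\le i\le n$, be independent copies of $(X,Y)$. Suppose that
the $i$th curve is seen only through
\[
 \widetilde X_{i\ell}=X_i(T_{i\ell})+\sigma_e e_{i\ell},\qquad \ell=1,\ldots,L_i,
\]
with random times $T_{i\ell}$ and standardized errors $e_{i\ell}$. Following
\citet{YMWa,YMWb}, one estimates $v_A$ and $v_C$ by pooling the subjects. The
squares $\widetilde X_{i\ell}^2$ are biased and have to be left out. The
estimated operator is therefore indefinite in general, and its range need not
contain $\hat v_C$.

\citet{ZL}, henceforth ZL, ran FPLS on such estimates and called the method
PLEASS. Their main theorem (Theorem~1 there) gives $L^2$ consistency under a
condition, (C15), on the smallest eigenvalue $\tau_p$ of an unknown $p\times p$
Hankel matrix. That condition forces $p=O(\log n/\log\log n)$; see
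Remark~\ref{rem:ZL}. For uniform consistency they assume in addition that the
population FPLS approximations converge uniformly.

Optimal rates are now known for other estimators. \citet{ZYZ} recovered the
fully observed rates \citep{HH} under sufficiently dense sampling. \citet{YYa}
found the minimax prediction rate at every sampling frequency, using a pooled
ridge estimator. \citet{YYb} showed that principal component regression attains
the minimax rates for estimation and prediction; their spectral theory assumes
sub-Gaussian curves, uniform sampling times and gaps
$\lambda_j-\lambda_{j+1}\gtrsim j^{-a-1}$. They also report that Cai and Li
(2026) obtained adaptive procedures when the eigenfunctions are known. We know of
no optimal rate for FPLS with sparse data. Nor do we know of any estimator proved
to attain these rates adaptively when the eigenfunctions are unknown.

We provide both. The formula defining PLEASS is left unchanged, and the new
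ingredient is the rule for the number of components. A deterministic inequality
(Theorem~\ref{thm:flow}) compares PLEASS under this rule with gradient flow,
without any positivity or range condition. For the smoothers used by ZL it yields
Theorem~\ref{thm:cons}, which contains their $L^2$ result and does not involve
$\tau_p$. For a series smoother it yields our main result,
Theorem~\ref{thm:rate}, on adaptive minimax rates.

Section~\ref{sec:method} describes the procedure, Section~\ref{sec:theory} states
the results and Section~\ref{sec:concl} discusses their limits. The series
smoother is in Appendix~\ref{app:smoother}, and the assumptions and proofs are in
Appendix~\ref{app:tech}.

\section{Methodology}\label{sec:method}

\subsection{Estimation and prediction}

Let $\hat v_A$ be a symmetric estimate of $v_A$, with integral operator $\hV$,
and let $\hat v_C$ estimate $v_C$. Put
$\K_p={\rm span}\{\hat v_C,\hV\hat v_C,\ldots,\hV^{p-1}\hat v_C\}$ and
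$\K_0=\{0\}$. Call $p$ \emph{admissible} if $\dim\K_p=p$ and $\ip{\hV f}{f}>0$
for all nonzero $f\in\K_p$. Equivalently, the first $p$ steps of Gram--Schmidt
orthonormalization with respect to $\hat v_A$ meet only positive normalizing
constants. They produce a basis $\hat w_1,\ldots,\hat w_p$ of $\K_p$ with
$\ip{\hV\hat w_j}{\hat w_k}=\delta_{jk}$. The PLEASS estimator is
\begin{equation}\label{eq:pleass}
 \hat\beta_p=\sum_{j=1}^p\ip{\hat w_j}{\hat v_C}\hat w_j,\qquad\hat\beta_0=0 .
\end{equation}

For a new subject with measurements $\widetilde{\bm X}^*$ at times
$T_1^*,\ldots,T_{L^*}^*$, the target is
$\eta(X^*)=\mu_Y+\ip{\beta}{X^*-\mu_X}$. Given estimates $\hat\mu_X$ and
$\hat\sigma_e^2$, form the vectors $\hat{\bm\mu}=[\hat\mu_X(T^*_\ell)]$ and
$\hat{\bm h}=[(\hV\hat\beta_p)(T^*_\ell)]$ and the matrix
$\widehat{\bm\Sigma}=[\hat v_A(T^*_\ell,T^*_{\ell'})]+\hat\sigma_e^2\mathbf I$.
The predictor and variance estimate of ZL can be written as
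\[
 \hat\eta_p=\bar Y+\hat{\bm h}^\top\widehat{\bm\Sigma}^{-1}
 (\widetilde{\bm X}^*-\hat{\bm\mu}),\qquad
 \hat\omega_p=\ip{\hV\hat\beta_p}{\hat\beta_p}
 -\hat{\bm h}^\top\widehat{\bm\Sigma}^{-1}\hat{\bm h}.
\]
The corresponding population quantities, formed with the true $\beta$, are
denoted by $\bm\mu$, $\bm h$, $\bm\Sigma$ and $\omega$.

\subsection{Selection of the number of basis functions}\label{sec:select}

Let $N_p=\sum_{j\le p}\|\hat w_j\|^2$ if $p$ is admissible, and $N_p=\infty$
otherwise. For a \emph{budget} $t>0$, take
\begin{equation}\label{eq:rule}
 p(t)=\max\{p\ge0:N_p\le t\}.
\end{equation}
This is finite because $p\le\|\hV\|N_p$ for admissible $p$. Every admissible
$p\ge1$ equals $p(N_p)$, so the rule excludes no PLEASS estimator.

For optimal rates we use the series smoother of Appendix~\ref{app:smoother}. Its
dimension $J$ and the budget are chosen as follows, where $\hV_J$ is the
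estimated operator at dimension $J$ and
\[
 \Delta(J,t)^2=\frac{Jt}{n}\Bigl(1+\frac tm\Bigr).
\]
\begin{enumerate}[label=Step \arabic*.,leftmargin=*]
\item Let $J_0=\lceil n^{1/4}\rceil$, and let $\widehat K$ be the number of
eigenvalues of $\hV_{J_0}$ that exceed $n^{-1/8}$. Put
$\alpha=\min\{1,\,8\log(1+\widehat K)/\log n\}$.
\item Let $J(t)$ be the largest power of two not exceeding $t^\alpha$. Put
$\Delta_t=\Delta(J(t),t)$ and
$\mathcal T=\{t\in\{1,2,4,\ldots\}:\Delta_t\le1/\log n\}$. For $t\in\mathcal T$,
let $\hat\beta^{(t)}$ be \eqref{eq:pleass} with $p=p(t)$, computed from the
smoother of dimension $J(t)$.
\item Given $\kappa\ge1$, let $\hat t$ be the smallest $t\in\mathcal T$ such
that, for all $t'\in\mathcal T$ with $t'\ge t$,
\begin{equation}\label{eq:lepski}
 \bigl\langle(I+t'\hV_{J(t')})(\hat\beta^{(t)}-\hat\beta^{(t')}),\,
 \hat\beta^{(t)}-\hat\beta^{(t')}\bigr\rangle\le\kappa^2\Delta_{t'}^2 .
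\end{equation}
Return $\hat\beta=\hat\beta^{(\hat t)}$.
\end{enumerate}
Step~3 is the method of \citet{Lep}. Comparing estimators in a norm that varies
with the tuning parameter is an idea taken from \citet{BMM}.

\section{Asymptotic properties}\label{sec:theory}

Conditions \ref{A:unif}--\ref{A:lower} are listed in Appendix~\ref{app:tech}. The
first result needs none of them. It involves the gradient flow
$\check\beta_t=\int_0^t\exp(-u\hV)\hat v_C\dd u$, which is linear in $\hat v_C$.

\begin{Theorem}\label{thm:flow}
For every symmetric square-integrable $\hat v_A$, every $\hat v_C\in L^2$ and
every $t>0$,
\begin{equation}\label{eq:flow}
 \|\hat\beta_{p(t)}-\check\beta_t\|\le3\ee\,t\,\|\hat v_C-\hV\check\beta_t\| .
\end{equation}
If $S=I+t\hV\succeq I/2$, then for every integer $k\ge1$ and every $f\in L^2$,
\begin{equation}\label{eq:oracle}
 \|S^{1/2}(\hat\beta_{p(t)}-f)\|\le
 C_k\bigl\{t\|S^{-1/2}(\hat v_C-\hV f)\|+\|S^{-k}f\|\bigr\},
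\end{equation}
where $C_k$ depends only on $k$.
\end{Theorem}

Condition \ref{A:unif} says that $\hat v_A$ and $\hat v_C$ converge uniformly at
some rate $\zeta_n$. For local linear smoothers with an unknown sampling density,
this is what Lemma~1 of ZL provides under their conditions (C1)--(C14).

\begin{Theorem}\label{thm:cons}
Assume \ref{A:unif}. Let the budget $t=t_n$, which may depend on the data in any
way, satisfy $t\to_p\infty$ and $t\zeta_n\to_p0$.
\begin{enumerate}[label=(\roman*)]
\item For every fixed integer $k\ge1$,
\[
 \|\hat\beta_{p(t)}-\beta\|=O_p\{t\zeta_n+\|(I+t\V)^{-k}\beta\|\}=o_p(1).
\]
\item If $\beta\in\V^{1/2}(L^2)$ and $t^{3/2}\zeta_n\to_p0$, then
$\|\hat\beta_{p(t)}-\beta\|_\infty\to_p0$.
\end{enumerate}
\end{Theorem}

Taking $t=N_p$ shows that any choice of $p$ with $p\to_p\infty$ and
$N_p\zeta_n\to_p0$ is consistent. To obtain rates, define the spectral tail
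$\beta_{\le\lambda}=\sum_{j:\lambda_j\le\lambda}\ip{\beta}{\phi_j}\phi_j$. If
$\|\beta_{\le\lambda}\|=O(\lambda^\mu)$ for some $\mu>0$, then (i) and
\eqref{eq:mixture} below give the rate $\zeta_n^{\mu/(1+\mu)}$ at
$t=\zeta_n^{-1/(1+\mu)}$.

\begin{Remark}\label{rem:ZL}\rm
Part (i) contains the $L^2$ assertion of ZL. Their $\tau_p$ is the smallest
eigenvalue of $\mathbf D_p=[\ip{\V^{j+1}\beta}{\V^k\beta}]_{j,k\le p}$. Under
(C15), their proof shows that the empirical version of $\mathbf D_p$ is within
$o_p(\tau_p)$ of it. With probability tending to one, $p$ is then admissible and
$N_p\le2\tau_p^{-1}\sum_{j<p}\|\hV^j\hat v_C\|^2$. By their Lemma~2, the sum is
$O_p(1)$ if $\|v_A\|<1$ and $O_p(p\|v_A\|^{2p})$ otherwise. In both cases (C15)
gives $N_p\zeta_n\to_p0$.

To see how restrictive (C15) is, evaluate the quadratic form $\mathbf D_p$ at the
coefficients of $\prod_{j<p}(x-\lambda_j)$. Since $\lambda_j\le\tr(\V)/j$,
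\[
 \tau_p\le\lambda_1^3\|\beta\|^2\prod_{j<p}\lambda_j^2\le C^p/\{(p-1)!\}^2 .
\]
Condition (C15) implies $n^{1/2}\tau_p\to\infty$, and so
$p=O(\log n/\log\log n)$.
\end{Remark}

\begin{Remark}\rm
Under \ref{A:unif} alone, $t\zeta_n\to_p0$ cannot be weakened to $t\zeta_n=O(1)$.
Take continuous orthonormal $\phi,\psi$ and let $\V=\phi\otimes\phi$,
$\beta=\phi$, $\hV=\V+\zeta_n\psi\otimes\psi$ and $\hat v_C=\phi+\zeta_n\psi$.
Then $N_2=1+1/\zeta_n$ and $\hat\beta_2=\beta+\psi$.
\end{Remark}

The confidence intervals of ZL carry over to all these choices of $p$.

\begin{Corollary}\label{cor:ci}
In the setting of Theorem~\ref{thm:cons}(i), suppose that
$\|\hat\mu_X-\mu_X\|_\infty\to_p0$ and $\hat\sigma_e^2\to_p\sigma_e^2>0$. Fix the
times of the new subject, and let its curve and errors be independent and
Gaussian. If $\omega>0$, then
$\{\hat\eta_{p(t)}-\eta(X^*)\}/\hat\omega_{p(t)}^{1/2}\to_d\mathcal N(0,1)$.
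\end{Corollary}

We turn to optimal rates. Let $P_J$ project onto the first $J$ functions
$\psi_1,\ldots,\psi_J$ of the basis used by the series smoother. For $a>1$ and
$r>0$, the regularity condition is that, for all $J\ge1$ and $\lambda>0$,
\begin{equation}\label{eq:class}
 \|(I-P_J)\V^{1/2}\|^2\le MJ^{-a},\quad
 \|\beta_{\le\lambda}\|\le M\lambda^{r/a},\quad
 \|(I-P_J)\beta_{\le\lambda}\|\le MJ^{-r}.
\end{equation}
It holds if $\phi_j=\psi_j$, $\lambda_j\asymp j^{-a}$ and
$|\ip{\beta}{\phi_j}|\lesssim j^{-r-1/2}$. It does not require the $\phi_j$ to be
known. With the trigonometric basis, for instance, it holds whenever
$\beta\in\V^{r/a}(L^2)$ and the operators $\V^{1/2}$ and $\V^{r/a}$ map $L^2$
boundedly into the periodic Sobolev spaces of orders $a/2$ and $r$. Eigenvalues
may be repeated. Define
\[
 J_*=\min\bigl\{n^{1/(2r+a+1)},\ (nm)^{1/(2r+2a+1)}\bigr\}.
\]

\begin{Theorem}\label{thm:rate}
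Assume \ref{A:design}--\ref{A:lower}, and let $\hat\beta$ be given by Steps 1--3.
There are constants $\kappa_0$ and $C$, depending only on $(M,c_0)$, and $n_0$
and $C'$, depending also on $(a,r)$, with the following property. For all
$n\ge n_0$, $m\ge2$ and $\kappa\ge\kappa_0$, with probability at least
$1-C/\log n$,
\begin{gather*}
 \|\hat\beta-\beta\|\le C\kappa J_*^{-r},\qquad
 \|\V^{1/2}(\hat\beta-\beta)\|\le C\kappa J_*^{-r-a/2},\\
 \|\hat\beta-\beta\|_\infty\le C'\kappa J_*^{1/2-r}\quad\text{if }r>1/2 .
\end{gather*}
If Step~1 is replaced by $\alpha=1/a$, then \ref{A:lower} is not needed.
\end{Theorem}

The squared estimation error is thus of order
\[
 n^{-2r/(2r+a+1)}+(nm)^{-2r/(2r+2a+1)},
\]
which is $n^{-2r/(2r+2a+1)}$ in the sparse case. This holds for every $r>0$ and
carries no logarithmic factor, although Steps 1--3 use neither $a$ nor $r$. As
usual for Lepskii's method, $\kappa_0$ depends on the bound $M$. If no such bound
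is available, $\kappa$ may tend to infinity arbitrarily slowly, at the price of
that factor. When only $\Pr(L_i\ge2)>0$ is assumed, as in ZL, the theorem applies
with $m=2$ to the subjects measured at least twice, conditionally on the $L_i$.

The first two exponents in Theorem~\ref{thm:rate} are those found by
\citet{YYa,YYb}. Our class is defined differently from theirs, so we verify that
the exponents are optimal on it.

\begin{Theorem}\label{thm:lower}
Fix $a>1$, $r>0$, the basis and the design in \ref{A:design}, with $L_i=m$. Let
$\mathcal P$ be the set of models satisfying \ref{A:moment}--\ref{A:lower}, with
$M$ sufficiently large. There is $c>0$ such that, for all large $n$, all $m\ge2$
and every estimator $\tilde\beta$,
\[
 \sup_{\mathcal P}\Pr\bigl(\|\tilde\beta-\beta\|\ge cJ_*^{-r}\bigr)\ge\tfrac12,
 \qquad
 \sup_{\mathcal P}\Pr\bigl\{\|\V^{1/2}(\tilde\beta-\beta)\|
 \ge cJ_*^{-r-a/2}\bigr\}\ge\tfrac12 .
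\]
\end{Theorem}

\section{Conclusion and discussion}\label{sec:concl}

The stability of PLEASS is controlled by $N_p$, which can be read off while the
basis is being built. With $N_p$ as the tuning parameter, PLEASS is consistent
for every identifiable slope. With a series smoother it is also adaptively
minimax, from two measurements per curve up to dense sampling.

Some limits should be noted. The optimal rates use a known sampling density,
which Theorem~\ref{thm:cons} does not need. We do not claim that the uniform rate
in Theorem~\ref{thm:rate} is optimal. Theorem~\ref{thm:cons}(ii) replaces the
assumption of ZL on population iterates by a condition on $\beta$ itself, and it
need not cover every slope that satisfies their assumption. Finally, Steps 1--3
were designed for the asymptotic theory, and we have not calibrated them on
finite samples.

\appendix

\section{Series smoother}\label{app:smoother}

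Let $\psi_1,\psi_2,\ldots$ be an orthonormal basis of $L^2$ consisting of
continuous functions with
\begin{equation}\label{eq:basis}
 \sup_s\sum_{j\le J}\psi_j(s)^2\le c_0J\qquad(J\ge1).
\end{equation}
The cosine and trigonometric bases qualify. Put
$H_J={\rm span}(\psi_1,\ldots,\psi_J)$, $m'=\lfloor m/2\rfloor$ and
$n'=\lfloor n/2\rfloor$. With $f_T$ the density of the sampling times, define
\[
 U_i=\frac1{m'}\sum_{\ell=1}^{m'}\frac{\widetilde X_{i\ell}}{f_T(T_{i\ell})}
 \sum_{j\le J}\psi_j(T_{i\ell})\psi_j\in H_J .
\]
Define $U_i'$ in the same way from $\ell=m'+1,\ldots,2m'$; the times are not
sorted. To remove the unknown means, pair the subjects and set, for $i\le n'$,
\[
 u_i=\frac{U_{2i-1}-U_{2i}}{\sqrt2},\qquad
 u_i'=\frac{U'_{2i-1}-U'_{2i}}{\sqrt2},\qquad
 z_i=\frac{Y_{2i-1}-Y_{2i}}{\sqrt2}.
\]
The estimates of dimension $J$ are
\[
 \hV_J=\frac1{n'}\sum_{i\le n'}\frac{u_i\otimes u_i'+u_i'\otimes u_i}2,\qquad
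 \hat v_{C,J}=\frac1{n'}\sum_{i\le n'}z_i\frac{u_i+u_i'}2 .
\]
Given all curves and responses, $u_i$ and $u_i'$ are independent with common mean
$P_J(X_{2i-1}-X_{2i})/\sqrt2$. Hence $\E\hV_J=\V_J:=P_J\V P_J$ and
$\E\hat v_{C,J}=P_Jv_C$. The operator $\hV_J$ is a split and paired version of
the off-diagonal sieve estimator used by \citet{YYb}.

\section{Technical details: assumptions, lemmas, and proofs}\label{app:tech}

For a random scalar, vector or operator $Z$, write $[Z]_q=(\E\|Z\|^q)^{1/q}$. The
conditions are as follows.
\begin{enumerate}[label=(A\arabic*)]
\item\label{A:unif} The kernel $\hat v_A$ is symmetric, and
$\|\hat v_A-v_A\|_\infty+\|\hat v_C-v_C\|_\infty=O_p(\zeta_n)$ for a nonrandom
sequence $\zeta_n\to0$.
\item\label{A:design} Every $L_i\ge m\ge2$. For $\ell\le m$, the $T_{i\ell}$ are
iid with a known density $f_T$ satisfying $1/c_0\le f_T\le c_0$, and the
$e_{i\ell}$ are iid and centred. The times, the errors and the pairs $(X_i,Y_i)$
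are mutually independent.
\item\label{A:moment} The quantities $\sup_s[X(s)]_8$, $[Y]_8$ and
$[\sigma_ee_{11}]_8$ are at most $M$, and
$[\ip{X-\mu_X}{h}]_8\le M\ip{\V h}{h}^{1/2}$ for all $h\in L^2$.
\item\label{A:class} The inequalities \eqref{eq:class} hold, with $1<a\le M$ and
$0<r\le M$.
\item\label{A:lower} $\lambda_j\ge j^{-a}/M$ for all $j$.
\end{enumerate}

We begin with some algebra. Fix $t$ and put $B=t\hV$, $y=t\hat v_C$ and $p=p(t)$.
Let $B_j$ be the compression of $B$ to $\K_j$, that is, $B$ followed by
orthogonal projection onto $\K_j$. For admissible $j$ we have
$B_j^{-1}=t^{-1}\sum_{i\le j}\hat w_i\otimes\hat w_i$, so that
$\tr B_j^{-1}=N_j/t$. In particular,
\begin{equation}\label{eq:trace}
 \hat\beta_p=B_p^{-1}y,\qquad\|B_p^{-1}\|\le\tr B_p^{-1}\le1 .
\end{equation}
Let $\mathcal R_p$ be the set of products of $p$ factors $1-x/\theta_j$ with
$\theta_j>0$ and $\sum_j1/\theta_j\le1$. The polynomial
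$q(x)=\det(I-xB_p^{-1})$ belongs to $\mathcal R_p$, and $q(B_p)=0$. Since
$B_p^iy=B^iy$ for $i<p$,
\begin{equation}\label{eq:poly}
 \hat\beta_p=g(B)y,\qquad g(x)=\{1-q(x)\}/x .
\end{equation}
The residual $q(B)y$ of PLEASS itself may be large. The next lemma finds another
element of $\K_p$ whose residual is small. It uses the classical sign of the
remainder in Gauss quadrature \citep{GM}, which does not depend on the sign of
the spectrum.

\begin{Lemma}\label{lem:gauss}
There is $\pi\in\mathcal R_p$ with $\|\pi(B)y\|\le\ee\|\exp(-B)y\|$.
\end{Lemma}

\begin{proof}
If $\K_{p+1}=\K_p$, this space contains $y$ and is invariant under $B$. Then
$q(B)y=0$ and we take $\pi=q$.

Otherwise $y$ is a cyclic vector of $B_{p+1}$, which therefore has distinct
eigenvalues $\theta_1<\cdots<\theta_{p+1}$. Let $\varpi_j$ be the squared norm of
the projection of $y$ onto the $j$th eigenspace. By Cauchy interlacing,
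$\theta_{j+1}$ is at least the $j$th smallest eigenvalue of $B_p$. Hence
$\theta_2,\ldots,\theta_{p+1}$ are positive, and
$\sigma:=\sum_{j\ge2}1/\theta_j\le1$ by \eqref{eq:trace}. Take
$\pi(x)=\prod_{j\ge2}(1-x/\theta_j)\in\mathcal R_p$. Since $B_{p+1}^iy=B^iy$ for
$i\le p$,
\begin{equation}\label{eq:g1}
 \|\pi(B)y\|^2=\|\pi(B_{p+1})y\|^2=\varpi_1\pi(\theta_1)^2 .
\end{equation}

Each factor of $\pi(\theta_1)$ is positive, so
$0<\pi(\theta_1)\le\exp(-\theta_1\sigma)$. If $\theta_1\le0$, then
$\theta_1\sigma\ge\theta_1$. If $\theta_1>0$, then $p+1$ is admissible, and
\eqref{eq:rule} gives $1/\theta_1+\sigma=N_{p+1}/t>1$, so that
$\theta_1\sigma>\theta_1-1$. In both cases
\begin{equation}\label{eq:g2}
 \pi(\theta_1)^2\le\ee^2\exp(-2\theta_1).
\end{equation}

Let $H$ be the polynomial of degree at most $2p+1$ that agrees with
$F(x)=\exp(-2x)$, in value and first derivative, at every $\theta_j$. Since
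$F^{(2p+2)}>0$, the Hermite remainder formula gives $H\le F$ on $\mathbb R$.
Moreover $\ip{y}{B^iy}=\ip{y}{B_{p+1}^iy}$ for $i\le2p+1$. Therefore
\[
 \varpi_1\exp(-2\theta_1)\le\sum_j\varpi_jH(\theta_j)=\ip{y}{H(B)y}
 \le\ip{y}{F(B)y}=\|\exp(-B)y\|^2 .
\]
Combine this with \eqref{eq:g1} and \eqref{eq:g2}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:flow}]
Put $\varphi(x)=(1-\ee^{-x})/x$. Then $\check\beta_t=\varphi(B)y$, and
\[
 \rho:=\|\exp(-B)y\|=t\|\hat v_C-\hV\check\beta_t\| .
\]
With $\pi$ from Lemma~\ref{lem:gauss}, let $g_\pi(x)=\{1-\pi(x)\}/x$ and
$f_\pi=g_\pi(B)y\in\K_p$, so that $y-Bf_\pi=\pi(B)y$. By \eqref{eq:trace},
$d:=\hat\beta_p-f_\pi$ equals $B_p^{-1}$ applied to the projection of $\pi(B)y$
onto $\K_p$. Hence
\begin{equation}\label{eq:d}
 \|d\|\le\ee\rho,\qquad\ip{Bd}{d}\le\ee^2\rho^2 .
\end{equation}

Next, $f_\pi-\check\beta_t=h(B)y$ with $h(x)=\{\ee^{-x}-\pi(x)\}/x$. For $x<0$ we
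have $1\le\pi(x)\le\ee^{-x}$, so $|h(x)|\le\ee^{-x}$. For $0\le x\le1$, both
$\pi(x)$ and $\ee^{-x}$ lie in $[1-x,1]$, so $|h(x)|\le1$. For $x>1$ we have
$x|h(x)|\le\ee^{-x}+|\pi(x)|$. Thus
\[
 \max(1,x)|h(x)|\le\ee^{1-x}+|\pi(x)|\qquad(x\in\mathbb R).
\]
The spectral theorem and Lemma~\ref{lem:gauss} give
$\|\max(1,B)h(B)y\|\le2\ee\rho$. Together with \eqref{eq:d}, this proves
\eqref{eq:flow}.

Now let $S=I+B\succeq I/2$. Since $1+x\le2\max(1,x)^2$, the same two bounds give
$\|S^{1/2}(\hat\beta_p-\check\beta_t)\|\le3\sqrt2\,\ee\rho$. With $\xi=y-Bf$,
\[
 \check\beta_t-f=\varphi(B)\xi-\exp(-B)f,\qquad
 \rho\le\|\exp(-B)\xi\|+\|B\exp(-B)f\| .
\]
The functions $(1+x)\varphi(x)$, $(1+x)^{1/2}\ee^{-x}$, $(1+x)^{k+1/2}\ee^{-x}$
and $(1+x)^kx\ee^{-x}$ are bounded on $[-1/2,\infty)$. This yields
\eqref{eq:oracle}.
\end{proof}

From now on $b_j=(I+t\V)^{-j}\beta$. Comparing coefficients on each $\phi_i$
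shows that, for $j\ge1$,
\begin{equation}\label{eq:mixture}
 b_j=\int_0^\infty\beta_{\le x/t}\;j(1+x)^{-j-1}\dd x .
\end{equation}
Thus $b_j$ is an average of spectral tails of $\beta$.

\begin{proof}[Proof of Theorem~\ref{thm:cons}]
Work on the event that $t\ge1$ and $t\|\hat v_A-v_A\|_\infty\le1/2$, whose
probability tends to one. There $D=t(\hV-\V)$ satisfies
$\|Du\|_\infty\le\|u\|/2$, and $S=I+B\succeq I/2+t\V$. Put $\xi=y-B\beta$. Both
$\|\xi\|_\infty$ and $\|D\|$ are $O_p(t\zeta_n)$.

(i) The resolvent identity gives $\|S^{-1}-(I+t\V)^{-1}\|\le2\|D\|$. By
telescoping, $\|S^{-k}\beta\|\le\|b_k\|+k2^k\|D\|\|\beta\|$. Apply
\eqref{eq:oracle} with $f=\beta$. Finally, $\|b_k\|\to0$ as $t\to\infty$ by
dominated convergence, because $\beta$ is identifiable.

(ii) Here $C$ depends only on $\|v_A\|_\infty$. Mercer's theorem gives
$\|\V^{1/2}u\|_\infty\le\|v_A\|_\infty^{1/2}\|u\|$. Hence, for every $u\in L^2$,
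\begin{equation}\label{eq:s1}
 \|Bu\|_\infty\le Ct\|\V^{1/2}u\|+\|u\|/2\le Ct^{1/2}\|S^{1/2}u\| .
\end{equation}
Let $\Pi$ be the spectral projection of $B$ for $[-1/2,1]$. For any $v$ we can
write $(I-\Pi)v=Bu$ with $\|S^{1/2}u\|\le\sqrt2\|v\|$, so
\begin{equation}\label{eq:s2}
 \|(I-\Pi)v\|_\infty\le Ct^{1/2}\|v\| .
\end{equation}
Let $F$ be one of the polynomials $g$, $q$ and $(1+x)q$, and put
$F_1(x)=\{F(x)-F(0)\}/x$. Since $q\in\mathcal R_p$, both $|q(z)|$ and $|g(z)|$
are at most $\ee^{|z|}$ for complex $z$. By Cauchy's estimate, $F$ and $F_1$ are
bounded on $[-1/2,1]$ by an absolute constant. The identity
\[
 \Pi F(B)v=F(0)\{v-(I-\Pi)v\}+B\,\Pi F_1(B)v,
\]
together with \eqref{eq:s1} and \eqref{eq:s2}, gives
\begin{equation}\label{eq:s3}
 \|\Pi F(B)v\|_\infty\le C(\|v\|_\infty+t^{1/2}\|v\|).
\end{equation}
By \eqref{eq:poly} and $\beta=(I+B)b_1-Db_1$,
\[
 \hat\beta_p-\beta=g(B)\xi-q(B)(I+B)b_1+q(B)Db_1 .
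\]
Bound $\Pi(\hat\beta_p-\beta)$ term by term with \eqref{eq:s3}, and bound
$(I-\Pi)(\hat\beta_p-\beta)$ with \eqref{eq:s2}. This gives
\[
 \|\hat\beta_p-\beta\|_\infty\le
 Ct^{1/2}\bigl(\|\hat\beta_p-\beta\|+\|\xi\|_\infty+\|b_1\|\bigr)+C\|b_1\|_\infty .
\]
By (i), the right side is $O_p(t^{3/2}\zeta_n+t^{1/2}\|b_1\|+\|b_1\|_\infty)$.
Write $\beta=\V^{1/2}w$ with $w$ in the closed span of the $\phi_j$. Then
$t^{1/2}\|b_1\|=\|(t\V)^{1/2}(I+t\V)^{-1}w\|$ and
$\|b_1\|_\infty\le C\|(I+t\V)^{-1}w\|$. Both tend to zero as $t\to\infty$, by
dominated convergence.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:ci}]
Theorem~\ref{thm:cons}(i) and \ref{A:unif} give
$\|\hV\hat\beta_{p(t)}-\V\beta\|_\infty\to_p0$. Hence
$\hat\omega_{p(t)}\to_p\omega$, and $\hat\eta_{p(t)}$ differs by $o_p(1)$ from
$\mu_Y+\bm h^\top\bm\Sigma^{-1}(\widetilde{\bm X}^*-\bm\mu)$. The latter is
$\E\{\eta(X^*)\mid\widetilde{\bm X}^*\}$, and its difference from $\eta(X^*)$ is
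$\mathcal N(0,\omega)$. Apply Slutsky's theorem.
\end{proof}

In the next two lemmas and in the proof of Theorem~\ref{thm:rate}, constants
depend only on $(M,c_0)$ unless stated otherwise. We use the following result of
\citet[Theorem~I]{Tropp}. If $Z_i$ are independent centred symmetric $J\times J$
random matrices and $c_J=4(1+2\lceil\log2J\rceil)$, then
\begin{equation}\label{eq:tropp}
 \Bigl[\sum_iZ_i\Bigr]_2\le c_J^{1/2}\Bigl\|\sum_i\E Z_i^2\Bigr\|^{1/2}
 +c_J\Bigl(\E\max_i\|Z_i\|^2\Bigr)^{1/2}.
\end{equation}
For nonrandom $J$ and $t$, put $\Delta=\Delta(J,t)$, $\mathcal E=\hV_J-\V_J$,
$W=t^{1/2}(I+t\V_J)^{-1/2}$ on $H_J$, and
\[
 \epsilon(J,t)=J^{-1}+\Delta^2\log n+n^{-1/6}\log^2n .
\]

\begin{Lemma}\label{lem:conc}
Assume \ref{A:design} and \ref{A:moment}. Let $1\le J\le t$ and $\Delta\le1$, and
let $f\in H_J$ be nonrandom. With probability at least $1-C\epsilon(J,t)$,
\[
 \|W\mathcal EW\|\le\tfrac12,\quad
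 t^{1/2}\|W\mathcal Ef\|\le C\Delta\|f\|,\quad
 t^{1/2}\|W(\hat v_{C,J}-P_Jv_C)\|\le C\Delta .
\]
\end{Lemma}

\begin{proof}
\emph{Moments of one pair.} Put $\nu=1+t/m\le2t$, so that $\Delta^2=t\nu J/n$.
Drop the index of the first pair and let $G=(u\otimes u'+u'\otimes u)/2$. Let
$\mathcal F$ be generated by the curves and responses. For $h\in H_J$,
\[
 Q(h):=\E(\ip{u}{h}^2\mid\mathcal F)\le\tfrac12\ip{X_1-X_2}{h}^2
 +\frac Cm\int(X_1^2+X_2^2+\sigma_e^2)h^2 .
\]
Minkowski's inequality and \ref{A:moment} give
$[Q(h)]_2\le C(\ip{\V h}{h}+\|h\|^2/m)$. Since $\|\V\|\le M^2$, $\|W\|^2\le t$
and $W\V_JW\preceq I$,
\begin{equation}\label{eq:Q}
 [Q(h)]_2\le C\|h\|^2,\qquad[Q(Wh)]_2\le C\nu\|h\|^2 .
\end{equation}
As $u$ and $u'$ are conditionally iid, for $h,h'\in H_J$ we have
\begin{equation}\label{eq:G}
 \E\ip{Gh}{h'}^2\le\E\{Q(h)Q(h')\}\le[Q(h)]_2[Q(h')]_2 .
\end{equation}
We also have
\begin{equation}\label{eq:eight}
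 [u]_8\le CJ^{1/2},\qquad[Wu]_8\le C(\nu J)^{1/2}.
\end{equation}
The first bound follows from \eqref{eq:basis}. For the second, let
$\bar u=\E(u\mid\mathcal F)$. By \ref{A:moment},
$[W\bar u]_8^2\le\sum_{j\le J}[\ip{\bar u}{W\psi_j}]_8^2\le CJ$. Given
$\mathcal F$, the vector $u-\bar u$ is an average of $m'$ independent centred
vectors, each with $[\,\cdot\,]_8\le CJ^{1/2}$. The Marcinkiewicz--Zygmund
inequality in Hilbert space gives $[u-\bar u]_8\le C(J/m)^{1/2}$, and
\eqref{eq:eight} follows.

\emph{The operator bound.} Let $Z=W(G-\V_J)W$. By \eqref{eq:Q} and \eqref{eq:G},
\[
 \E\|Zh\|^2\le\sum_{j\le J}\E\ip{GWh}{W\psi_j}^2\le C\nu^2J\|h\|^2 .
\]
By \eqref{eq:eight}, $[Z]_4\le C\nu J$. So $n'$ independent copies satisfy
$\E\max_i\|Z_i\|^2\le Cn^{1/2}(\nu J)^2$, and \eqref{eq:tropp} gives
\[
 \E\|W\mathcal EW\|^2\le C\{\nu^2Jn^{-1}\log n+(\nu J)^2n^{-3/2}\log^2n\}.
\]
Here $\nu^2J/n\le2\Delta^2$. Also $\nu J\le2t^2$, so
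$(\nu J)^3\le2(t\nu J)^2\le2n^2$. The right side is therefore at most
$C\epsilon(J,t)$, and Markov's inequality applies.

\emph{The vector bounds.} Let $\|f\|=1$, and let $Z$ now be either $W(G-\V_J)f$
or $W\{z(u+u')/2-P_Jv_C\}$. By \eqref{eq:Q}--\eqref{eq:eight} and \ref{A:moment},
in both cases
\[
 \E\ip{Z}{h}^2\le C\nu\|h\|^2,\qquad\E\|Z\|^4\le C(\nu J)^2J^2 .
\]
Hence $\E\|Z\|^2\le C\nu J$, and $\E\ip{Z_1}{Z_2}^2\le C\nu^2J$ for independent
copies. The mean $\bar Z$ of $n'$ copies has $\E\|\bar Z\|^2\le C\nu J/n$. The
diagonal and off-diagonal parts of $\|\bar Z\|^2$ are uncorrelated, so
\[
 \var\|\bar Z\|^2\le\frac{\E\|Z\|^4}{(n')^3}+\frac{2\E\ip{Z_1}{Z_2}^2}{(n')^2}
 \le C\Bigl(\frac{\nu J}n\Bigr)^2\Bigl(\frac{J^2}n+\frac1J\Bigr).
\]
Since $J^2/n\le\Delta^2$, Chebyshev's inequality gives
$t\|\bar Z\|^2\le C\Delta^2$ with the stated probability.
\end{proof}

Define the norm $\|f\|_{[t]}^2=\|f\|^2+t\ip{\V f}{f}$.

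\begin{Lemma}\label{lem:fixed}
Assume \ref{A:design}--\ref{A:class}. Let $1\le J\le t\le C_1J^a$ and
$\Delta\le1$, and compute $\hat\beta_{p(t)}$ from $(\hV_J,\hat v_{C,J})$. Put
$S=I+t\hV_J$. With probability at least $1-C\epsilon(J,t)$,
\begin{gather}
 \tfrac12\|f\|_{[t]}^2\le\ip{Sf}{f}\le\tfrac32\|f\|_{[t]}^2
 \quad\text{for all }f\in H_J,\label{eq:equiv}\\
 \|\hat\beta_{p(t)}-\beta\|_{[t]}\le C(\Delta+t^{-r/a}),\label{eq:fixed}
\end{gather}
where $C$ may also depend on $C_1$.
\end{Lemma}

\begin{proof}
Write $P=P_J$ and $k=\lceil M\rceil+1$, so that $k\ge r/a+1$. By
\eqref{eq:class}, \eqref{eq:mixture} and $b_0=\beta_{\le\lambda_1}$,
\begin{equation}\label{eq:b}
 \|b_k\|\le Ct^{-r/a},\qquad\|b_j\|\le C,\qquad\|(I-P)b_j\|\le MJ^{-r}
 \quad(0\le j\le k).
\end{equation}
Work on the intersection of the events of Lemma~\ref{lem:conc} for
$f=Pb_0,\ldots,Pb_k$. The bound $\|W\mathcal EW\|\le1/2$ is equivalent to
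\eqref{eq:equiv}. Since $S$ is the identity on $H_J^\perp$, it follows that
$S\succeq I/2$ and that
\begin{equation}\label{eq:SW}
 t\|S^{-1/2}v\|\le(2t)^{1/2}\|Wv\|\qquad(v\in H_J).
\end{equation}

For $0\le j\le k$, put
\[
 d_j=P\V b_j-\hV_JPb_j=P\V(I-P)b_j-\mathcal EPb_j .
\]
Since $\|WP\V^{1/2}\|^2=\|W\V_JW\|\le1$, \eqref{eq:class} and \eqref{eq:b} give
\[
 t^{1/2}\|WP\V(I-P)b_j\|\le t^{1/2}\|\V^{1/2}(I-P)\|\,\|(I-P)b_j\|
 \le CJ^{-r}\le Ct^{-r/a}.
\]
With Lemma~\ref{lem:conc} and \eqref{eq:SW}, we obtain
$t\|S^{-1/2}d_j\|\le C(\Delta+t^{-r/a})$.

Apply \eqref{eq:oracle} with $f=P\beta$. Its first term is at most
$C(\Delta+t^{-r/a})$, because
\[
 \hat v_{C,J}-\hV_JP\beta=(\hat v_{C,J}-Pv_C)+d_0 .
\]
For the second term, $b_{j-1}=(I+t\V)b_j$ gives $Pb_{j-1}=SPb_j+td_j$. Iterating,
\[
 S^{-k}P\beta=Pb_k+t\sum_{j=1}^kS^{-(k-j+1)}d_j .
\]
As $\|S^{-1}\|\le2$, this also has norm at most $C(\Delta+t^{-r/a})$. Since
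$\hat\beta_{p(t)}\in H_J$, \eqref{eq:equiv} now gives
$\|\hat\beta_{p(t)}-P\beta\|_{[t]}\le C(\Delta+t^{-r/a})$. Finally,
$\|(I-P)\beta\|_{[t]}^2\le(1+tMJ^{-a})M^2J^{-2r}\le Ct^{-2r/a}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rate}]
\emph{The exponent $\alpha$.} The bound $[u]_8\le CJ^{1/2}$ holds for every $J$.
So the expected squared Hilbert--Schmidt norm of $\hV_{J_0}-\V_{J_0}$ is at most
$CJ_0^2/n\le Cn^{-1/2}$. Hence $\|\hV_{J_0}-\V_{J_0}\|\le n^{-1/8}/4$ outside an
event of probability at most $Cn^{-1/4}$, which we discard.

The nonzero eigenvalues of $\V_J$ are those of $\V^{1/2}P_J\V^{1/2}$. This
operator has rank at most $J$, and by \eqref{eq:class} it is within $MJ^{-a}$ of
$\V$. Weyl's inequality therefore gives $\lambda_{J+1}\le MJ^{-a}$ and, for large
$n$,
\[
 \#\{j:\lambda_j>\tfrac32n^{-1/8}\}\le\widehat K
 \le\#\{j:\lambda_j>\tfrac12n^{-1/8}\}.
\]
With \ref{A:lower} we get $1+\widehat K\asymp n^{1/(8a)}$, so
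$|\alpha-1/a|\le C/\log n$. Thus, for a constant $C_2$,
\begin{equation}\label{eq:Jt}
 C_2^{-1}t^{1/a}\le J\le\min(t,C_2t^{1/a})
\end{equation}
holds for $J=J(t)$ and all $1\le t\le n$. If $\alpha=1/a$, this is immediate, and
\ref{A:lower} is not used elsewhere.

\emph{A good event.} Let $t_*$ be the smallest power of two with $t_*\ge J_*^a$.
For large $n$ we have $t_*\le n$, $J(t_*)\asymp J_*$ and
\[
 \Delta_{t_*}^2\asymp\frac{J_*^{a+1}}n+\frac{J_*^{2a+1}}{nm}\asymp J_*^{-2r}.
\]
Since $J_*\ge n^{1/(2r+2a+1)}$, it follows that $t_*\in\mathcal T$ for large $n$,
uniformly in $m$.

Consider the nonrandom set of pairs $(J,t)$ of powers of two that satisfy
\eqref{eq:Jt}, $t\ge t_*$ and $\Delta(J,t)\le1/\log n$. The last inequality
implies $t\le n$. Each $t$ occurs with a bounded number of $J$, so there are
$O(\log n)$ pairs. On this set, $\Delta^2$ is comparable to $t^{1+1/a}(1+t/m)/n$,
which at least doubles when $t$ does. Hence $\sum\Delta^2\le C/\log^2n$, and
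$\sum\epsilon(J,t)\le C/\log n$ for large $n$. We may therefore assume that
\eqref{eq:equiv} and \eqref{eq:fixed} hold for all these pairs, among which are
$(J(t),t)$ for all $t\in\mathcal T$ with $t\ge t_*$. For such $t$ we have
$t^{-r/a}\le J_*^{-r}\le C\Delta_{t_*}\le C\Delta_t$, so
\begin{equation}\label{eq:all}
 \|\hat\beta^{(t)}-\beta\|_{[t]}\le C\Delta_t .
\end{equation}

\emph{The selected budget.} The ratio $\Delta_t^2/t$ is nondecreasing. For
$t'\in\mathcal T$ with $t'\ge t_*$, this gives
\[
 \|\hat\beta^{(t_*)}-\beta\|_{[t']}\le C(t'/t_*)^{1/2}\Delta_{t_*}\le C\Delta_{t'} .
\]
Both $\hat\beta^{(t_*)}$ and $\hat\beta^{(t')}$ lie in $H_{J(t')}$. By
\eqref{eq:equiv} and \eqref{eq:all}, $t=t_*$ satisfies \eqref{eq:lepski} once
$\kappa$ exceeds a constant $\kappa_0$. Hence $\hat t\le t_*$ and
$\hat\beta\in H_{J(t_*)}$. Now use \eqref{eq:lepski} with $t=\hat t$ and
$t'=t_*$:
\[
 \|\hat\beta-\beta\|_{[t_*]}\le(\sqrt2\kappa+C)\Delta_{t_*}\le C\kappa J_*^{-r}.
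\]
As $t_*\ge J_*^a$, the first two bounds follow.

\emph{The uniform bound.} By \eqref{eq:basis},
$\|f\|_\infty\le(c_0J)^{1/2}\|f\|$ on $H_J$. With $J=J(t_*)$ and $r>1/2$,
\begin{align*}
 \|\hat\beta-\beta\|_\infty
 &\le\|\hat\beta-P_J\beta\|_\infty
 +\sum_{i\ge0}\|(P_{2^{i+1}J}-P_{2^iJ})\beta\|_\infty\\
 &\le(c_0J)^{1/2}\|\hat\beta-\beta\|+\sum_{i\ge0}(c_02^{i+1}J)^{1/2}M(2^iJ)^{-r}
 \le C'\kappa J_*^{1/2-r}.\qedhere
\end{align*}
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Here constants depend on $(a,r,c_0)$. Let $J=\lceil J_*\rceil$ and
$\gamma=(2J)^{-a}/2$. Define $\Gamma\psi_j=\gamma_j\psi_j$, where
$\gamma_j=\gamma$ for $J<j\le2J$ and $\gamma_j=j^{-a}/2$ otherwise. For
$\sigma\in\{-1,1\}^J$ and a small constant $0<\delta\le2^{-r}$, put
\[
 \chi_\sigma=\delta\gamma(2J)^{-r}J^{-1/2}\sum_{j\le J}\sigma_j\psi_{J+j}.
\]
Let $Y$ be standard normal, and let $Z$ be an independent centred Gaussian
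process with covariance operator $\Gamma$. Set $X=Z+Y\chi_\sigma$, and take
standard normal measurement errors with $\sigma_e=1$. Then
$\V=\Gamma+\chi_\sigma\otimes\chi_\sigma$, and $v_C=\chi_\sigma$ is an
eigenfunction of $\V$. Its eigenvalue
$\gamma'=\gamma+\|\chi_\sigma\|^2\in[\gamma,2\gamma]$ does not depend on
$\sigma$. So \eqref{eq:model} holds with $\beta_\sigma=\chi_\sigma/\gamma'$.

\emph{Membership of $\mathcal P$.} We have $\Gamma\preceq\V\preceq2\Gamma$ and
$2^{-a-1}j^{-a}\le\gamma_j\le j^{-a}/2$. This gives \ref{A:lower} and the first
inequality in \eqref{eq:class}. By \eqref{eq:basis} and $a>1$, the series
$\sum\gamma_j\psi_j^2$ converges uniformly and is bounded by a constant. Thus
$v_A$ is continuous and, by Gaussianity, \ref{A:moment} holds. The spectral tail
of $\beta_\sigma$ is zero for $\lambda<\gamma'$ and is $\beta_\sigma$ otherwise.
Since $\beta_\sigma\in H_{2J}$ and
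$\|\beta_\sigma\|\le\delta(2J)^{-r}\le\gamma^{r/a}$, the rest of \eqref{eq:class}
follows.

\emph{Divergences.} We bound the Kullback--Leibler divergence between the data of
one subject under $\sigma$ and $\sigma'$ in two ways. Revealing $X$ shows that it
is at most $\|\chi_\sigma-\chi_{\sigma'}\|^2/(2\gamma)$. Revealing $Z$ leaves $m$
Gaussian observations of unit variance, given $Y$ and the times, and shows that
it is at most $c_0m\|\chi_\sigma-\chi_{\sigma'}\|^2/2$. For the whole sample it
is therefore at most
\[
 C\delta^2\min\bigl(nJ^{-2r-a},\,nmJ^{-2r-2a}\bigr)\le C\delta^2J,
\]
because $J\ge J_*$.

\emph{Separation.} By the Varshamov--Gilbert bound \citep[Lemma~2.9]{Tsy}, for
$J\ge8$ there are at least $2^{J/8}$ sign vectors at mutual Hamming distance at
least $J/8$. Any two of them satisfy
\[
 \|\beta_\sigma-\beta_{\sigma'}\|^2\ge\delta^2(2J)^{-2r}/8,\qquad
 \|\Gamma^{1/2}(\beta_\sigma-\beta_{\sigma'})\|^2
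 =\gamma\|\beta_\sigma-\beta_{\sigma'}\|^2 .
\]
By Fano's inequality, any rule for identifying $\sigma$ among these vectors has
maximal error probability at least $1-8(C\delta^2J+\log2)/(J\log2)$. This exceeds
$1/2$ for small $\delta$ and large $n$. Apply this to the rule that picks the
$\beta_\sigma$ nearest to $\tilde\beta$, first in the norm $\|\cdot\|$ and then
in the norm $\|\Gamma^{1/2}\cdot\|$. Since $\Gamma\preceq\V$, both claims follow.
\end{proof}

\end{document}
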